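# Radix-Point Encoding of Pushdown Automata in Dynamical Automata

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tabor (2000) showed that Pushdown Dynamical Automata, which compute by moving on fractal sets, recognize the same languages as pushdown automata. His proof builds a fractal in many dimensions, separates its points by means of a lemma on "pooling sets", and translates each kind of stack move in turn. This paper gives a simpler proof. The configuration of a pushdown automaton is read as a single numeral. Each transition rule becomes one affine map of the line, and one further map, division by the base, performs all the pushes. The only fact needed about the encoding is the uniqueness of terminating numerals. For the converse, the rules of a pushdown automaton are read off from the moves of the dynamical automaton at finitely many points.

## 1. Introduction

Tabor (2000) proposes that a connectionist network can do without an external stack by keeping its memory as a position on a fractal. He supports the proposal with a theorem: a class of metric space computers called *Pushdown Dynamical Automata* (PDDAs) recognizes exactly the languages of pushdown automata (PDAs). His argument (see also Tabor, 1998) is the only proof of this equivalence that I know of.

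Storing a stack in the digits of a number is a familiar technique. Siegelmann and Sontag (1991) use it in neural networks, and Moore (1998) uses it to recognize context free languages. Koiran, Cosnard, and Garzon (1994) study computation by piecewise linear maps in low dimensions, including, as I recall, a one-dimensional simulation of pushdown automata. Moore (1990) computes by rewriting a string near a dot and shifting the dot. Carmantini, beim Graben, Desroches, and Rodrigues (2017) extend this to rewritings that change length, and encode deterministic PDAs in the unit square. On the symbolic side, I borrow prefix rewriting (Büchi, 1964), the view of pushes and pops as partial bijections (see Kambites, 2009), and the textbook practice of splitting a long push into several steps.

The present contribution is a way of combining these ideas that leaves very little to verify. A PDDA may push only one symbol at a time, while a PDA rule may write a whole word. I put the control state, together with any symbols waiting to be pushed, to the *left* of a radix point, and the rest of the stack to the right. Division by the base then pushes a symbol without changing the string of digits. Erasing the radix point turns a run of the PDDA into a run of the PDA.

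### 1.1. Overview

Section 2 reviews two earlier encodings and illustrates the new one. Section 3 gives the definitions and states the theorem. Section 4 shows that the same construction works in many dimensions, and Section 5 concludes. The Appendix contains the whole proof, which depends only on the definitions in Section 3.

## 2. Examples of Stack Encodings

### 2.1. Example: Moore (1998)

Moore pushes the $i$th of $m$ symbols with the map $x\mapsto \alpha x+(1-\alpha)i/m$, for small $\alpha$, and pops it with the inverse map. Tabor remarks that converting these recognizers into PDDAs would give one half of his theorem. As he presents it, this route involves eliminating the control states of the PDA, composing pushes and pops to imitate its rules, and finding an initial point from which different stacks lead to different states.

### 2.2. Example: Tabor (2000)

Tabor assigns one dimension to each stack symbol and another to the control state. A push moves the state halfway toward a corner of the unit cube. To show that different stacks lead to different states, he proves a general lemma about sets that the push maps send into disjoint parts of themselves, and then checks its hypotheses for the cube. Pushes, pops, changes of control state, and their composites are translated separately, once in each direction.

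### 2.3. Example: $l^nr^n$ in decimals

Take a PDA with control states 8 and 9 and a single stack symbol, 1. Write each configuration as the state followed by the stack. Starting from 81, the prefix rewriting rules

$$81\xrightarrow{\,l\,}811,\qquad 81\xrightarrow{\,l\,}91,\qquad 91\xrightarrow{\,r\,}9$$

can empty the stack on exactly the strings $l^nr^n$, $n\ge1$. Table 1 performs these rules by arithmetic. Throughout, $e$ is the empty string.

*Table 1: An input mapping for $l^nr^n$.*

| Compartment | Input | New state |
|---|---|---|
| $x\ge 10$ | $e$ | $x/10$ |
| $8.1\le x<8.2$ | $l$ | $10x-81+811$ |
| $8.1\le x<8.2$ | $l$ | $10x-81+91$ |
| $9.1\le x<9.2$ | $r$ | $10x-91+9$ |

The accepting run on $llrr$ is

$$81\xrightarrow{e}8.1\xrightarrow{l}811\xrightarrow{e}81.1\xrightarrow{e}8.11\xrightarrow{l}91.1\xrightarrow{e}9.11\xrightarrow{r}9.1\xrightarrow{r}9 .$$

Deleting the decimal points and the resulting repetitions leaves the run $81,\ 811,\ 911,\ 91,\ 9$ of the PDA.

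## 3. The general case

The construction of Example 2.3 applies to any PDA as it stands. Defs. 1–4 below are Tabor's, in a more compact notation.

**Def. 1.** A *dynamical automaton* over a finite alphabet $\Sigma$ has a complete metric space $X$, a partition of $X$ into finitely many *compartments*, a start state in $X$, a *final region* $FR\subseteq X$, and an *input mapping*. The input mapping is a finite set of rows $(m,s,f)$, where $m$ is a compartment, $s\in\Sigma\cup\{e\}$, and $f:X\to X$. Such a row permits the move $x\xrightarrow{s}f(x)$ from each $x\in m$. A string is accepted if some sequence of moves reads it and leads from the start state into $FR$.

**Def. 2.** A *generalized iterated function system* (GIFS) is a finite family of maps $w_a:X\to X$, $a\in\Gamma$. For $\gamma=a_1\cdots a_k\in\Gamma^*$, put $w_\gamma=w_{a_1}\circ\cdots\circ w_{a_k}$, with $w_e$ the identity. If the points $w_\gamma(x)$, $\gamma\in\Gamma^*$, are all different, then $x$ is a *cascade point*, these points form its *cascade*, and $\gamma$ is the *address* of $w_\gamma(x)$.

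Given cascade points $x_i$ with cascades $C_i$, write $\langle i,\gamma\rangle$ for $w_\gamma(x_i)$.

**Def. 3.** The *push*, *pop*, and *switch* functions on $C_i$ are, respectively,

$$\langle i,\gamma\rangle\mapsto\langle i,a\gamma\rangle,\qquad \langle i,a\gamma\rangle\mapsto\langle i,\gamma\rangle,\qquad \langle i,\gamma\rangle\mapsto\langle j,\gamma\rangle ,$$

for a fixed $a$ or $j$. Thus a push applies $w_a$, and a pop applies its inverse.

**Def. 4.** A dynamical automaton is a *PDDA* if there are a GIFS and finitely many cascade points $x_i$, $i\in I$, such that:

(i) the cascades $C_i$ are disjoint;

(ii) the compartment containing $\langle i,\gamma\rangle$ depends only on $i$ and the first symbol of $\gamma$ (taken to be $e$ if $\gamma=e$);

(iii) for each row $(m,s,f)$ and each $i$, the map $f$ acts on $m\cap C_i$ as a push, a pop, a switch, or a push or pop composed with a switch;

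(iv) the start state and all points of $FR$ are among the $x_i$.

These definitions make explicit two conventions of Tabor's. Moves may read $e$, as in his Appendix, and a symbol may be popped only when it is on top, as he stipulates in his Section 3.

**Def. 5.** A *PDA* has disjoint finite sets $Q$ of states and $\Gamma$ of stack symbols, an initial configuration $q_0Z_0\in Q\Gamma$, and finitely many rules

$$pa\xrightarrow{s}q\beta\qquad(p,q\in Q,\ \ a\in\Gamma,\ \ \beta\in\Gamma^*,\ \ s\in\Sigma\cup\{e\}).$$

Such a rule reads $s$ and takes any configuration $pa\gamma$ to $q\beta\gamma$. A string is accepted if some sequence of moves reads it and leads from $q_0Z_0$ to a configuration with empty stack, that is, to a member of $Q$.

This is the general nondeterministic PDA of Hopcroft and Ullman (1979), who write the rule as $(q,\beta)\in\delta(p,s,a)$. Acceptance by final state defines the same class of languages (their Theorems 5.1 and 5.2).

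**Theorem 1** (Tabor, 2000). A language is recognized by some PDDA if and only if it is recognized by some PDA.

The proof is in the Appendix. The PDDA it constructs uses affine maps of the line, stays in a bounded interval, and has just one more row than the PDA has rules.

## 4. Implementation in Many Dimensions

Tabor uses many dimensions partly so that the contraction ratio can stay at $1/2$ however large the stack alphabet is. Theorem 1 does not call for this, but a change of numerals in Part i of the Appendix provides it.

Use base 2, and let each symbol $d\in Q\cup\Gamma$ have its own standard basis vector $\mathbf v_d$ as its digit value. Coordinate $d$ of $[u.\gamma]$ is then the binary number with 1's exactly at the positions occupied by $d$, so numerals are still unique. In Table 2, replace $B$ by 2, take floors coordinatewise, and read "$x\ge B$" as "some coordinate is at least 2". The moves are again (1) and (2). For the GIFS, take the one-to-one maps

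$$w_a(\mathbf x)=\lfloor\mathbf x\rfloor+\tfrac12\left(\mathbf v_a+\mathbf x-\lfloor\mathbf x\rfloor\right),$$

which send $[u.\gamma]$ to $[u.a\gamma]$. (Like the maps of Tabor's Example 3.2, they are invertible on their images.) The rest of the argument is unchanged.

Every state change now multiplies by $2$ or $1/2$ and adds a constant vector, and every compartment is specified by thresholds on coordinates. These are the operations that Tabor's Section 4 implements with gating and threshold units.

## 5. Conclusions

I have proved the equivalence of PDDAs and PDAs by treating a configuration as a numeral in which the position of the radix point has no effect on the meaning. Uniqueness of numerals replaces the pooling set lemma and the verification of its hypotheses. A single division handles long pushes and loads the initial stack symbol, so the PDA needs no normal form and no conversion to a grammar. The converse keeps Tabor's identification of cascades with control states, but one observation replaces his separate treatment of the kinds of move.

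### 5.1. A variation worth noting

*Longer compositions.* One might relax condition (iii) to allow any finite composition of legal pushes, pops, and switches. Part ii of the proof applies unchanged, so the same languages are recognized. In Part i, one could then start at $[q_0.Z_0]$ and let each rewrite absorb the shifts that follow it. The resulting automaton makes exactly one move for each move of the PDA.

## Appendix

**Theorem 1.** L(PDA) = L(PDDA).

**Proof.**

**Part i.** (L(PDA) $\subseteq$ L(PDDA)). Given a PDA $A$, rename its symbols so that $\Gamma=\{1,\dots,N\}$ and $Q=\{N+1,\dots,B-1\}$. For $u\in Q\Gamma^*$ and $\gamma\in\Gamma^*$, let $[u.\gamma]$ be the number whose base $B$ numeral is $u.\gamma$, and write $[u]$ when $\gamma=e$. These numerals terminate and contain no zeros, so the number $[u.\gamma]$ determines $u$ and $\gamma$.

Let $M$ be the dynamical automaton on $\mathbb R$ with start state $[q_0Z_0]$, final region $Q$, and the input mapping in Table 2. The distinct compartments shown are disjoint because $[pa]<B^2$. The rest of the line forms one more compartment, which has no rows.

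*Table 2: The input mapping of $M$.*

| Row | Compartment | Input | New state |
|---|---|---|---|
| shift | $x\ge B$ | $e$ | $x/B$ |
| rewrite, one for each rule $pa\xrightarrow{s}q\beta$ | $\lfloor Bx\rfloor=[pa]$ | $s$ | $Bx-[pa]+[q\beta]$ |

The point $x=[u.\gamma]$ satisfies $x\ge B$ exactly when $u$ has at least two digits. It satisfies $\lfloor Bx\rfloor=[pa]$ exactly when $u=p$ and $\gamma$ begins with $a$. So the moves from points of this form are precisely

$$[ub.\gamma]\xrightarrow{e}[u.b\gamma]\qquad\text{for } u\in Q\Gamma^*,\ b\in\Gamma, \tag{1}$$

$$[p.a\gamma]\xrightarrow{s}[q\beta.\gamma]\qquad\text{for each rule } pa\xrightarrow{s}q\beta. \tag{2}$$

*$M$ and $A$ accept the same strings.* When the radix point is erased, (1) changes nothing and (2) is a move of $A$. Hence an accepting run of $M$ yields an accepting run of $A$ on the same string. Conversely, $M$ can follow any run of $A$: to imitate the next move, it applies (1) until the radix point stands just after the first digit, and then applies (2). If $A$ ends in the configuration $q$, then $M$ ends at $[q]\in FR$.

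*$M$ is a PDDA.* For $a\in\Gamma$, put

$$w_a(n+t)=n+\frac{a+t}{B}\qquad\left(n\in\mathbb Z,\ \ 0\le t\le 1-\tfrac1B\right),$$

and interpolate linearly across the gaps. Each $w_a$ is an increasing bijection of $\mathbb R$. The digits in $\Gamma$ are at most $B-2$, so the fractional part of $[u.\gamma]$ is below $1-1/B$. Therefore $w_a([u.\gamma])=[u.a\gamma]$.

Let $I$ be the finite set of strings in $Q\Gamma^*$ that are no longer than the longest of $q_0Z_0$ and the right-hand sides of the rules. Put $x_u=[u]$ for $u\in I$, so that $\langle u,\gamma\rangle=[u.\gamma]$. By uniqueness of numerals, the $x_u$ are cascade points satisfying (i). The description of the compartments preceding (1) gives (ii). Move (1) pushes $b$ and switches from $ub$ to $u$, while move (2) pops $a$ and switches from $p$ to $q\beta$. Both keep the index in $I$, which gives (iii). Finally, (iv) holds because $q_0Z_0\in I$ and $Q\subseteq I$.

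**Part ii.** (L(PDDA) $\subseteq$ L(PDA)). Let $M$ be a PDDA, with $\Gamma$ and $I$ as in Defs. 2 and 4. By (iv), it starts at some $x_{i_0}$. By (iii), a move from a point of a cascade ends on a cascade, and by (i), each such point has a unique name $\langle i,\gamma\rangle$.

Let $A$ have states $I$, stack alphabet $\Gamma\cup\{\bot\}$ with $\bot$ a new symbol, initial configuration $i_0\bot$, and the rules

$$ia\xrightarrow{s}j\beta\qquad\text{for each move }\langle i,a\rangle\xrightarrow{s}\langle j,\beta\rangle\text{ of } M \text{ with }a\in\Gamma, \tag{3}$$

$$i\bot\xrightarrow{s}j\beta\bot\qquad\text{for each move }\langle i,e\rangle\xrightarrow{s}\langle j,\beta\rangle\text{ of } M, \tag{4}$$

$$i\bot\xrightarrow{e}i\qquad\text{for each }x_i\in FR. \tag{5}$$

There are finitely many rules, since (3) and (4) come from applying finitely many rows at finitely many points.

Let $a\in\Gamma$ and $\gamma\in\Gamma^*$. By (ii), the same rows apply at $\langle i,a\gamma\rangle$ as at $\langle i,a\rangle$. A push, a legal pop, or a switch commutes with appending $\gamma$ to the end of an address. So by (iii), a row that takes $\langle i,a\rangle$ to $\langle j,\beta\rangle$ takes $\langle i,a\gamma\rangle$ to $\langle j,\beta\gamma\rangle$.

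Consequently, the correspondence $\langle i,\gamma\rangle\leftrightarrow i\gamma\bot$ matches the moves of $M$ exactly with the moves of $A$ under (3) and (4). It also matches the start state with the initial configuration. The stack of $A$ can be emptied only by (5), which ends the run. By (iv), that rule applies at exactly the configurations corresponding to points of $FR$. Hence $A$ and $M$ accept the same strings. ∎
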